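# Signed Positional LSH: Nearly Tight Bounds on the Number of Binary Masks for Attention with Linear Biases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wolfson and Wagner reduce Attention with Linear Biases (ALiBi) to unbiased attention by approximating the bias matrix with an average of binary block masks. At context length $n$, entrywise error $\varepsilon$ costs them $O(\varepsilon^{-2}\log n)$ masks. We determine how far this reduction can be improved. If the blocks and the real coefficients are unrestricted, then for every bandwidth $\sigma\ge1$ the optimal number of masks on long contexts is
$$\log(1/\varepsilon)\cdot\log\min\{2\sigma,1/\varepsilon\},$$
up to a factor polynomial in $\log\log(1/\varepsilon)$. In particular, the best error that $s$ masks can guarantee for all bandwidths is $\exp(-s^{1/2+o(1)})$. The upper bound is a deterministic construction based on fast integer multiplication. It has short blocks and improves exponentially on sampling. The lower bound holds for all hash functions and all coefficients, and extends to attention outputs and to other positional biases.

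## 1 Introduction

A transformer has to be told where its tokens are. ALiBi [PSL22] does this by damping the attention weight between positions $i$ and $j$ by $e^{-|i-j|/\sigma}$. Wolfson and Wagner [WW26] showed how to simulate this damping with locality-sensitive hashing (LSH) on positions. One hashes the positions into blocks, runs unbiased attention inside each block, and combines the results of $s$ repetitions. Each repetition is a pass over the whole context, and the error decays like $1/\sqrt s$.

Their scheme makes three choices that the reduction itself does not require:

- *Sampling:* the masks are drawn independently.
- *Positivity:* the masks are combined by averaging, although the numerator and denominator of attention are linear in the bias.
- *Contiguity:* the blocks are intervals, although attention can be run on any subset of tokens.

In this work we ask how many masks are needed when all three choices are left open.

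Our construction, Theorem 2.1, uses only about $\log^2(1/\varepsilon)$ masks, and fewer when $\sigma$ is small. ALiBi has roughly $\log\min\{\sigma,1/\varepsilon\}$ relevant distance scales. At each scale its entries are products of two numbers, and a product can be formed to precision $\varepsilon$ from about $\log(1/\varepsilon)$ masks. This gain is impossible if either positivity or contiguity is retained.

Our main result, Theorem 2.2, is a nearly matching lower bound. It shows that the number of scales and the number of bits of precision must multiply: masks cannot be usefully shared among many scales. Theorem 2.4 transfers both bounds to attention outputs.

The technical difficulty in the lower bound is that the coefficients are arbitrary real numbers, which may be huge and may cancel. We use a pigeonhole argument to cancel all but a small fraction of the masks exactly. We then use integer polynomials with a high-order zero to show that the remaining coefficients must generate numbers of nearly $\log(1/\varepsilon)$ different magnitudes.

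## 2 Our Results in Detail

Logarithms are binary, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Implied constants are universal unless stated otherwise.

**Masks.** A *mask* is a matrix $M_{ij}=\mathbf 1\{h(i)=h(j)\}$, where $h$ is any function on $[n]$. Its *blocks* are the level sets of $h$, and it is *contiguous* if these are intervals. An *asymmetric mask* has the more general form $M_{ij}=\mathbf 1\{h(i)=h'(j)\}$. A *signed combination* of $s$ masks is a matrix $\widetilde M=\sum_{r=1}^s c_rM_r$ with $c_r\in\mathbb R$.

**ALiBi.** The bias matrix is $L^\star_{ij}=e^{-|i-j|/\sigma}$ for $i,j\in[n]$, with $\sigma\ge1$. We write the target error as $2^{-k}$ for an integer $k\ge2$, and put
$$\ell=\min\{k,\ \log(\sigma k)\}.$$

**Theorem 2.1 (construction).** *For all $n,\sigma,k$ there is an explicit signed combination $\widetilde M$ of $O(k\ell\log k)$ masks such that*
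$$\|L^\star-\widetilde M\|_{\max}\le 2^{-k}\qquad\text{and}\qquad\|L^\star-\widetilde M\|\le\sigma2^{-k}.$$
*Every block lies in an interval of length $O(\sigma k)$, and $\sum_r|c_r|=O(\ell)$.*

For the same two error bounds, [WW26, Theorem 2.1] uses $O(4^k\log n)$ masks. The bound on $\sum_r|c_r|$ shows that the improvement does not depend on large cancellations.

**Theorem 2.2 (lower bound).** *There is a constant $k_0$ such that the following holds for all $k\ge k_0$, $\sigma\ge1$ and $n\ge\sigma k$. If a signed combination $\widetilde M$ of $s$ asymmetric masks satisfies $\|L^\star-\widetilde M\|_{\max}\le2^{-k}$, then*
$$s=\Omega\!\left(\frac{k\ell}{(\log k)^{5/2}}\right).$$

The two theorems differ by a factor $O((\log k)^{7/2})$, uniformly in $\sigma$. The lower bound places no restriction on block sizes or coefficients. It also covers randomized schemes, since it applies to each successful outcome.

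The next statement explains why the construction gives up both positivity and contiguity.

**Proposition 2.3.** *Let $n\ge\sigma+1$ and $\varepsilon\le1/4$. Suppose that a signed combination of $s$ masks is within $\varepsilon$ of $L^\star$ in max-norm. If all masks are contiguous, or if all coefficients are nonnegative, then $s=\Omega(\min\{\sigma,1/\varepsilon\})$.*

**Attention.** For $Q,K,V\in\mathbb R^{n\times d}$, let $P$ be the row-wise softmax of $QK^\top/\sqrt d$, in either its causal or its non-causal form. The ALiBi output $T^\star$ has rows
$$T^\star_{i,*}=\frac{\sum_jP_{ij}L^\star_{ij}V_{j,*}}{\sum_jP_{ij}L^\star_{ij}}.\tag{1}$$
Replacing $L^\star$ by $\widetilde M$ defines $\widetilde T^\star$. Following [WW26], let $\beta^\star_P$ be the smallest denominator in (1).

**Theorem 2.4 (uniform approximation of attention).** *The following hold in both the causal and the non-causal case.*

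1. *Given the masks of Theorem 2.1, $\widetilde T^\star$ can be computed in time $O(nd\sigma k^2\log k)$ by unbiased attention operations on their blocks. Every input with $\beta^\star_P>2^{-k}$ satisfies*
$$\|T^\star-\widetilde T^\star\|_{\max}\le\frac{2\cdot2^{-k}}{\beta_P^\star-2^{-k}}\,\|V\|_{\max}.$$
2. *Let $d\ge3$, $k\ge k_0+4$ and $n\ge\sigma k$. Suppose that a signed combination of $s$ masks achieves $\|T^\star-\widetilde T^\star\|_{\max}\le2^{-k}\|V\|_{\max}$ on all inputs with $\beta^\star_P\ge1/3$. Then $s=\Omega(k\ell/(\log k)^{5/2})$.*

By item 1, the number of masks needs to grow only polylogarithmically in $1/\beta_P^\star$. In [WW26, Theorem 2.2] it grows quadratically.

## 3 Signed Positional LSH

This section proves Theorem 2.1 and Proposition 2.3.

### 3.1 Products via Fast Integer Multiplication

A *rectangle sum* is a function
$$(x,y)\mapsto\sum_r a_r\mathbf 1\{x\in X_r\}\mathbf 1\{y\in Y_r\}.$$
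Its *length* is the number of terms, and its *weight* is $\sum_r|a_r|$. Schoolbook multiplication of $t$-bit integers is a rectangle sum of length $t^2$. The Toom–Cook method [Too63, Coo66] recombines its subproducts linearly, so it also gives a rectangle sum. We record the parameters that we need.

**Lemma 3.1.** *On $\{0,\dots,2^t-1\}^2$, the product $xy$ is a rectangle sum of length $O(t\log 2t)$ and weight at most $4^t2^{O(\sqrt t)}$.*

*Proof.* Use the schoolbook formula for $t$ below a large constant. Otherwise set
$$b=\lfloor\sqrt t/\log t\rfloor,\qquad B=\lceil t/b\rceil,\qquad t'=B+\lceil b\log 2b\rceil .$$
Let $p_x$ be the polynomial of degree less than $b$ whose coefficients are the base-$2^B$ digits of $x$, so that $x=p_x(2^B)$. Lagrange interpolation of $p_xp_y$ at $0,\dots,2b-2$ gives
$$xy=\sum_{z=0}^{2b-2}\lambda_z\,p_x(z)p_y(z),\qquad \lambda_z=\prod_{z'\ne z}\frac{2^B-z'}{z-z'},\qquad |\lambda_z|\le4^{B(b-1)}.$$
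Each $p_x(z)$ is a nonnegative integer smaller than $2^B(2b)^b\le2^{t'}$, and it depends only on $x$. Expanding each product recursively therefore gives a rectangle sum in $(x,y)$.

Let its length be $\mu(t)$ and its weight be $4^t\omega(t)$. We have $\mu(t)\le2b\,\mu(t')$, while $bt'\le t(1+O(1/\log t))$ and $t'=O(\sqrt t\log t)$. Hence
$$\frac{\mu(t)}{t\log t}\le\left(1+O\!\left(\frac{\log\log t}{\log t}\right)\right)\frac{\mu(t')}{t'\log t'}.$$
Since $t'\le t^{2/3}$, the product of these factors along the recursion is bounded. Similarly,
$$\omega(t)\le2b\cdot4^{B(b-1)+t'-t}\,\omega(t')\le2^{O(\sqrt t)}\omega(t'),$$
which gives $\omega(t)\le2^{O(\sqrt t)}$. ∎

Treating the leading digits separately removes the excess weight.

**Lemma 3.2.** *On $[0,1]^2$, the product $xy$ is within $2^{-k}$ of a rectangle sum of length $O(k\log k)$ and weight $O(1)$.*

*Proof.* Let $x_t$ be $x$ truncated to $t$ binary digits, writing $1$ as $0.111\ldots$. Then
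$$x_{2t}y_{2t}-x_ty_t=(x_{2t}-x_t)\,y_{2t}+x_t\,(y_{2t}-y_t).$$
Each term on the right equals $2^{-t}4^{-2t}XY$, where $X$ and $Y$ are $2t$-bit integers that depend only on $x$ and only on $y$, respectively. By Lemma 3.1 it is a rectangle sum of length $O(t\log 2t)$ and weight at most $2^{-t+O(\sqrt t)}$.

Start from the single rectangle $x_1y_1$ and add these differences for $t=1,2,4,\dots$, until at least $k+1$ digits are included. The error is then at most $2^{-k}$. The lengths sum to $O(k\log k)$ and the weights sum to $O(1)$. ∎

### 3.2 Masks for ALiBi via Dyadic Cells

We build the masks on $\mathbb Z$ and restrict them to $[n]$. Put $k'=2k+5$. Let $W$ be the smallest power of two that is at least $\sigma k'$. Let $w_0$ be the largest power of two that is at most $\max\{1,\sigma2^{-k'}\}$.

A *cell* of length $w$ is an interval $[aw,(a+1)w)$ with $a\in\mathbb Z$. A *layer* is a family of disjoint pairs of adjacent cells. For each power of two $w$ with $w_0\le w<W$, we take the layer that pairs the two halves of every cell of length $2w$. We take two more layers, which contain the pairs of adjacent cells of length $W$ split by parity. The number of layers is $\log(W/w_0)+2=O(\ell)$.

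Consider a pair of cells $I^-=[z-w,z)$ and $I^+=[z,z+w)$. For $i\in I^+$ and $j\in I^-$ we have
$$L^\star_{ij}=u_iu_j,\qquad\text{where } u_i=e^{-|i-z|/\sigma}\in[0,1].$$
Apply Lemma 3.2 with error $2^{-k'}$. Fix a layer and a term $(a_r,X_r,Y_r)$ of the rectangle sum. In each pair of the layer, form the sets
$$S^+=\{i\in I^+:u_i\in X_r\},\qquad S^-=\{j\in I^-:u_j\in Y_r\}.$$
Let $M'$ be the mask with one block $S^+\cup S^-$ for each pair. Let $M''$ be the mask with two blocks $S^+$ and $S^-$ for each pair. In both masks, all other positions are singletons.

The difference $M'-M''$ is the indicator of the union of all the sets $S^+\times S^-$ and $S^-\times S^+$. Define $\widetilde M$ to be the sum of $a_r(M'-M'')$ over all layers and terms, plus the mask whose blocks are the cells of length $w_0$.

This uses $O(k\ell\log k)$ masks, and the absolute values of their coefficients sum to $O(\ell)$. Every block lies in an interval of length $2W=O(\sigma k)$.

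### 3.3 Approximation in Matrix Norms

Each entry $(i,j)$ is of exactly one of three types.

1. The positions share a cell of length $w_0$. Then $\widetilde M_{ij}=1$, and the error is at most $(w_0-1)/\sigma\le2^{-k'}$.
2. The positions lie in opposite cells of exactly one pair. Then the error is at most $2^{-k'}$ by Lemma 3.2.
3. Their cells of length $W$ are distinct and not adjacent. Then $\widetilde M_{ij}=0$ and $|i-j|>W$, so the error is at most $e^{-k'}$.

This proves the max-norm bound. A row has at most $3W$ entries of the first two types, so its absolute errors sum to at most
$$3W2^{-k'}+2\sum_{t>W}e^{-t/\sigma}\le(6k'+2)\,\sigma2^{-k'}\le\sigma2^{-k}.$$
The error matrix is symmetric, so this also bounds its spectral norm. Theorem 2.1 follows. ∎

### 3.4 Proof of Proposition 2.3

The approximation implies $\widetilde M_{11}-\widetilde M_{1n}\ge1-1/e-2\varepsilon>0.1$. We show that in both cases the left side is at most $s(1/\sigma+2\varepsilon)$.

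The first row of a contiguous mask changes value at most once. So with contiguous masks, the first row of $\widetilde M$ changes value at most $s$ times. Each change is at most $1/\sigma+2\varepsilon$, because adjacent entries of $L^\star$ differ by at most $1/\sigma$.

Now suppose that the coefficients are nonnegative. The left side is the sum of $c_r$ over the masks that separate $1$ from $n$. Each such mask separates some $i$ from $i+1$, so $c_r\le\widetilde M_{ii}-\widetilde M_{i,i+1}\le1/\sigma+2\varepsilon$. ∎

## 4 Bounding the Number of Masks from Below

This section proves Theorem 2.2. Throughout, $k$ exceeds a sufficiently large constant. Fix a signed combination $\widetilde M=\sum_{r=1}^sc_rM_r$ of asymmetric masks. For $R\subseteq[s]$ and an integer $D\ge1$, define
$$\mathcal G(R,D)=\Big\{\sum_{r\in R}m_rc_r:\ m_r\in\mathbb Z,\ |m_r|\le D\Big\}.$$
A standard count shows that few coefficients cannot generate many magnitudes.

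**Lemma 4.1.** *If $\mathcal G(R,D)$ contains nonzero numbers $g_1,\dots,g_u$ with $|g_{i+1}|\ge2|g_i|$, then $|R|\ge u/\log(2uD+1)$.*

*Proof.* The $2^u$ subset sums of these numbers are distinct. They lie in $\mathcal G(R,uD)$, which has at most $(2uD+1)^{|R|}$ elements. ∎

Applied with $R=[s]$, this gives only $s=\Omega(k/\log k)$. To gain the factor $\ell$, we will apply it to a much smaller set $R$.

### 4.1 Localization to One Scale

The next lemma concerns matrices that agree with a rank-one matrix on and above the diagonal. It says that just below the diagonal, the deviation from rank one is generated by a small fraction of the coefficients.

**Lemma 4.2.** *Let $s\le k^2$, and let $N$ be an integer with $k^{28}\le N\le2^{k-1}$. Let $f:\mathbb Z\to\mathbb R$ vanish on the nonpositive integers. Suppose that there are numbers $|a_x|\le3$ and $b_y\in[0,1]$ with*
$$|\widetilde M_{xy}-a_xb_y-f(x-y)|\le2^{-k}\qquad\text{for all }x,y\in[N].\tag{2}$$
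*Put $\eta=(N+3)2^{-k}$. Then there are an integer $w\in[N^{1/2},N^{3/4}]$ and a set $R\subseteq[s]$ with*
$$|R|=O\!\left(\frac{s\log k}{\log N}\right)$$
*such that $f(t)$ is within $\eta$ of $\mathcal G(R,k^9)$ for all but at most $w/k^3$ values $t\in[w]$.*

*Proof.* The *bins* of row $x$ are the sets $I_r(x)=\{y\in[N]:(M_r)_{xy}=1\}$. For a fixed $r$, any two bins are equal or disjoint.

For now, fix an integer $w\in[N^{1/2},N^{3/4}]$, and note that $w\le N/k^7$. Call a bin *light* if its size is at most $w/k^7$, *heavy* if its size exceeds $wk^7$, and *medium* otherwise. Let $R_w(x)$ be the set of $r$ for which $I_r(x)$ is medium.

Call a column $y\in[N]$ *bad* if some row $x\in[N]$ satisfies all of the following:

- $1\le x-y\le w$;
- $y$ lies in no light bin of $x$;
- $f(x-y)$ is at distance more than $\eta$ from $\mathcal G(R_w(x),k^9)$.

Let $\mathcal B$ be the set of bad columns, and fix one such row $x(y)$ for each $y\in\mathcal B$. We first show that $\mathcal B$ is small.

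**Sampling the bad columns.** Put each bad column in a set $Y$ independently with probability $1/(4w)$. Call $y\in Y$ *isolated* if:

- (i) no $z\in Y$ satisfies $y<z<x(y)$;
- (ii) $Y$ misses every light bin of $x(y)$;
- (iii) the union of the medium bins of $x(y)$ contains fewer than $k^9$ elements of $Y\setminus\{y\}$.

Condition on $y\in Y$, and recall that $y$ itself lies in no light bin of $x(y)$. The expected numbers of elements counted in (i), (ii) and (iii) are at most $1/4$, $s/(4k^7)$ and $sk^7/4\le k^9/4$. So each condition fails with probability at most $1/4$. Hence there is an outcome in which the set $Z$ of isolated columns satisfies
$$|Z|\ge|\mathcal B|/(16w).\tag{3}$$

**Cancelling the heavy bins.** Let $H$ be the number of distinct heavy bins over all rows and masks. By disjointness, $H\le sN/(wk^7)\le N/(wk^5)$. We claim that
$$|Z|\le kH+2k.\tag{4}$$

For each $S\subseteq Z$, record the size of its intersection with every heavy bin, together with the integer $\lfloor2^k\sum_{z\in S}b_z\rfloor$. There are at most $(N+1)^H(2^kN+1)\le2^{kH+2k}$ possible records. If (4) fails, two distinct subsets have the same record. The difference of their indicator vectors is a nonzero $g\in\{0,\pm1\}^N$ supported on $Z$. It sums to zero on every heavy bin, and $|\sum_zg_zb_z|\le2^{-k}$.

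Let $y$ be the smallest index in the support of $g$, and put $x=x(y)$. Negating $g$ if necessary, assume $g_y=1$. By (i), every other $z$ in the support has $z\ge x$, so $f(x-z)=0$. Therefore (2) gives
$$|(\widetilde Mg)_x-f(x-y)|\le N2^{-k}+3\cdot2^{-k}=\eta.$$
On the other hand,
$$(\widetilde Mg)_x=\sum_{r=1}^sc_r\sum_{z\in I_r(x)}g_z .$$
The inner sum vanishes for heavy bins by the choice of $g$, and for light bins by (ii). For medium bins it is an integer of absolute value at most $k^9$, by (iii). Thus $(\widetilde Mg)_x\in\mathcal G(R_w(x),k^9)$, which contradicts the choice of $x(y)$. This proves (4).

Combining (3) and (4), we get
$$|\mathcal B|\le16N/k^4+32wk\le48N/k^4.\tag{5}$$

**Choosing the scale and the row.** Now draw $w$ uniformly from the powers of two in $[N^{1/2},N^{3/4}]$, of which there are at least $\frac15\log N$. Independently draw an integer $x$ uniformly from $(N/2,N]$.

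A given bin is medium for at most $14\log k+1$ values of $w$. Hence $\mathbb E|R_w(x)|=O(s\log k/\log N)$. For each $w$, a given column lies in the window $\{x-w,\dots,x-1\}$ with probability at most $2w/N$. By (5), the expected fraction of bad columns in the window is at most $96/k^4$.

Fix $w$ and $x$ for which both quantities are at most three times these bounds on their expectations, and set $R=R_w(x)$. The light bins of $x$ cover at most $w/k^5$ columns. If a column $y$ in the window is neither bad nor in such a bin, then $f(x-y)$ is within $\eta$ of $\mathcal G(R,k^9)$, by the definition of a bad column. The number of exceptions is at most $288w/k^4+w/k^5\le w/k^3$. ∎

### 4.2 Many Magnitudes from a Short Window

For ALiBi we will have $N=\lfloor\sigma\rfloor$. Lemma 4.2 then supplies fewer than $\sigma$ values of $f$, and counting them recovers only $\log\sigma$ bits. To recover nearly $k$ bits, we take integer combinations of these values in which many Taylor terms cancel. We use two known facts.

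**Fact 4.3** ([BEK99]). *Let $p$ be a polynomial of degree at most $m$, where $m\ge1$. If $|p(0)|=1$ and all coefficients of $p$ have absolute value at most $1$, then the multiplicity of $1$ as a zero of $p$ is $O(\sqrt m)$.*

**Fact 4.4** (A. A. Markov; see [BE95]). *A real polynomial $F$ of degree at most $m$ satisfies $\max_{[0,\delta]}|F'|\le(2m^2/\delta)\max_{[0,\delta]}|F|$ for every $\delta>0$.*

**Lemma 4.5.** *There is a constant $C_0\ge180$ such that the following holds whenever $k^{C_0}\le\sigma\le2^{k/C_0}$. There are integers $m,\nu\ge1$, a number $\gamma_0\ge\sigma^{-\nu}$, and a Laurent polynomial $q(z)=\sum_{i=-m}^mq_iz^i$ with integer coefficients, such that:*

- *(a) $q(1/z)=-q(z)$, $\ 2m+1\le k^2$, and $\sum_i|q_i|\le k^4$;*
- *(b) $\sigma^{\nu+3}\le2^k$ and $\nu\log\sigma=\Omega(k/\sqrt{\log k})$;*
- *(c) for every $\gamma\in[\gamma_0,\gamma_0\sigma^{\nu/4}]$, some integer $\tau\in[1,\sigma^{1/3}]$ satisfies $\gamma/4\le|q(e^{\tau/\sigma})|\le\gamma$.*

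*Proof.* We begin with a classical pigeonhole construction [BP32]. For an integer $J\ge2$, put $j_0=\lfloor J/\sqrt{\log(J^2+2)}\rfloor$. Map each subset of $\{0,\dots,J^2\}$ to its power sums of orders $0,\dots,j_0-1$. There are $2^{J^2+1}$ subsets and at most $(J^2+2)^{j_0^2}\le2^{J^2}$ images, so two subsets collide.

Their difference gives a nonzero polynomial $p$ of degree at most $J^2$, with coefficients in $\{0,\pm1\}$, which vanishes at $1$ to order at least $j_0$. After dividing by a power of $z$ we have $|p(0)|=1$. Define
$$q(z)=(z-1/z)\,p(z)\,p(1/z),\qquad m=J^2+1,$$
and let $\nu$ be the exact multiplicity of $1$ as a zero of $q$. By Fact 4.3, there is a constant $C_1\ge1$ with
$$J/\sqrt{\log(J^2+2)}\le2j_0+1\le\nu\le C_1J.$$

Take $C_0=\max\{180,\,2C_1+4\}$ and $J=\lfloor k/((C_1+2)\log\sigma)\rfloor$. Then $2\le J\le k/3$. Since $\sum_i|q_i|\le2m^2$, part (a) holds. Part (b) follows from $\nu+3\le(C_1+2)J$ and the lower bound on $\nu$.

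For (c), consider $F(v)=(1+v)^mq(1+v)$. This is an integer polynomial of degree at most $k^2$ whose lowest nonzero term has degree $\nu$. Let $G(\delta)=\max_{[0,\delta]}|F|$. For $0<\delta\le1/(2k^2)$ we have
$$\left(\frac{\delta}{2k^4}\right)^{\nu}\le G(\delta)\le(2k^6\delta)^\nu.\tag{6}$$
The lower bound follows from $|F^{(\nu)}(0)|\ge1$ and $\nu$ applications of Fact 4.4. For the upper bound, the coefficient of $v^i$ in $F$ has absolute value at most $k^4k^{2i}$, so $G(\delta)\le2k^4(k^2\delta)^\nu$.

Put $\delta_0=8k^4/\sigma$, $\delta_1=\sigma^{-2/3}$ and $\gamma_0=G(\delta_0)$. Since $\sigma\ge k^{180}$, (6) gives $\gamma_0\ge\sigma^{-\nu}$ and
$$\frac{G(\delta_1)}{G(\delta_0)}\ge\left(\frac{\sigma^{1/3}}{32k^{14}}\right)^{\nu}\ge\sigma^{\nu/4}.$$
By continuity, every $\gamma$ in the stated range equals $G(\delta)$ for some $\delta\in[\delta_0,\delta_1]$.

Let $v^*\in[0,\delta]$ satisfy $|F(v^*)|=\gamma$. Let $\tau\ge0$ be the largest integer for which $v=e^{\tau/\sigma}-1$ is at most $v^*$. Then $v^*-v\le2/\sigma$, so Fact 4.4 gives
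$$\gamma\ge|F(v)|\ge\gamma-\frac2\sigma\cdot\frac{2k^4}{\delta}\,\gamma\ge\frac\gamma2 .$$
We have $\tau\ge1$ because $F(0)=0$, and $\tau\le\sigma v\le\sigma^{1/3}$. Finally $1\le(1+v)^m\le2$, which proves (c). ∎

### 4.3 Proof of Theorem 2.2

Since $\ell\le k$, we may assume that $s\le k^2$. We consider three ranges of $\sigma$.

**Intermediate bandwidth: $k^{C_0}\le\sigma\le2^{k/C_0}$.** We use only the first $N=\lfloor\sigma\rfloor$ rows and columns. On these, $L^\star_{xy}=a_xb_y+f(x-y)$, where $a_x=e^{x/\sigma}$, $b_y=e^{-y/\sigma}$, and
$$f(t)=\begin{cases}e^{-t/\sigma}-e^{t/\sigma}&t\ge1,\\ 0&t\le0.\end{cases}$$
Take $w,R,\eta$ from Lemma 4.2, and take $q,m,\nu,\gamma_0$ from Lemma 4.5.

Fix $\gamma\in[\gamma_0,\gamma_0\sigma^{\nu/4}]$, and let $\tau$ be as in Lemma 4.5(c). We have $2m\tau\le k^2\sigma^{1/3}\le w/2$. So for at least $w/2$ integers $t$, the progression $\{t+i\tau:|i|\le m\}$ lies in $[w]$. At most $k^2\cdot w/k^3<w/2$ of these progressions contain an exceptional value from Lemma 4.2. Choose one that contains none.

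Since $q(1/z)=-q(z)$,
$$S:=\sum_{i=-m}^mq_if(t+i\tau)=-\big(e^{t/\sigma}+e^{-t/\sigma}\big)\,q(e^{\tau/\sigma}).$$
As $1\le t\le\sigma$, we get $\gamma/2\le|S|\le4\gamma$. Each $f(t+i\tau)$ is within $\eta$ of $\mathcal G(R,k^9)$, so $S$ is within $k^4\eta$ of $\mathcal G(R,k^{13})$. By Lemma 4.5(b),
$$k^4\eta\le k^4(\sigma+3)\,\sigma^{-\nu-3}\le\gamma/4 .$$
Hence $\mathcal G(R,k^{13})$ contains a number whose absolute value lies in $[\gamma/4,5\gamma]$.

Apply this with $\gamma=64^i\gamma_0$ for all integers $0\le i\le(\nu\log\sigma)/24$. We obtain $u$ numbers in $\mathcal G(R,k^{13})$, each at least twice the previous one in absolute value, where $u=\Omega(k/\sqrt{\log k})$ and $u\le k$. Lemma 4.1 gives $|R|=\Omega(k/(\log k)^{3/2})$, while Lemma 4.2 gives $|R|=O(s\log k/\log\sigma)$. Therefore
$$s=\Omega\!\left(\frac{k\log\sigma}{(\log k)^{5/2}}\right).$$
This suffices, since $\ell\le2\log\sigma$ in this range.

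**Large bandwidth: $\sigma>2^{k/C_0}$.** Put $\rho=\lceil\sigma2^{-k/C_0}\rceil$ and $\sigma'=\sigma/\rho$. Then $k^{C_0}\le2^{k/C_0-1}\le\sigma'\le2^{k/C_0}$. The restriction of $L^\star$ to the positions $\rho,2\rho,\dots,\lfloor\sigma'\rfloor\rho$ is the ALiBi matrix with bandwidth $\sigma'$. Restrictions of asymmetric masks are asymmetric masks, so the previous case gives $s=\Omega(k^2/(\log k)^{5/2})$.

**Small bandwidth: $\sigma<k^{C_0}$.** Here $\ell=O(\log k)$, so it suffices to show that $s=\Omega(k/\log k)$. Put $\rho=\lceil2\sigma\rceil\le3\sigma$. The entries $L^\star_{1,1+i\rho}$ with $0\le i<\lfloor k/5\rfloor$ exist because $n\ge\sigma k$. They are all at least $2\cdot2^{-k}$, and consecutive ones have ratio at least $e^2$. The corresponding entries of $\widetilde M$ are therefore positive, with consecutive ratios at least $e^2/3>2$. They lie in $\mathcal G([s],1)$, and Lemma 4.1 completes the proof. ∎

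## 5 Near-Linear Time Approximation of Attention

We now prove Theorem 2.4. The first two paragraphs follow the analysis in [WW26, Section 4], which does not need positivity or contiguity.

**Running time.** The row normalizers of $P$ cancel in (1). So the numerator and denominator of $\widetilde T^\star$ are linear combinations of unnormalized attention sums over individual blocks. A mask with blocks of size at most $2w$ costs $O(ndw)$ operations. Each layer has $O(k\log k)$ masks, and the cell lengths of the layers sum to $O(\sigma k)$. The total is $O(nd\sigma k^2\log k)$.

**Approximation guarantee.** Let $U$ and $D$ be the numerator and denominator of one entry of (1), and let $\widetilde U$ and $\widetilde D$ be their approximations. Since $P$ is row-stochastic,
$$|U-\widetilde U|\le2^{-k}\|V\|_{\max}\qquad\text{and}\qquad|D-\widetilde D|\le2^{-k}.$$
Also $|U/D|\le\|V\|_{\max}$ and $\widetilde D\ge\beta^\star_P-2^{-k}$. Item 1 follows from the identity
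$$\frac{\widetilde U}{\widetilde D}-\frac UD=\frac{(\widetilde U-U)+(U/D)(D-\widetilde D)}{\widetilde D}.$$

**Lower bound.** Every diagonal entry of $\widetilde M$ equals $\kappa=\sum_rc_r$. We show that $\widetilde M/\kappa$ approximates $L^\star$.

Fix $j<i$. For a large number $\Lambda$, let the logit in row $x$ and column $y$ be
$$\Lambda\big(2xy-y^2+(i-j)^2\,\mathbf 1\{x=i\}\mathbf 1\{y=j\}\big).$$
This matrix has rank at most three, so it equals $QK^\top/\sqrt d$ for some $Q,K$. After subtracting $\Lambda x^2$ from row $x$, its entries are $-\Lambda(x-y)^2$, except that entry $(i,j)$ is zero. Thus $P_{ij}=P_{ii}$. For large $\Lambda$ all diagonal entries of $P$ are at least $1/3$, so $\beta^\star_P\ge1/3$.

Let the first two columns of $V$ be the basis vectors $e_i$ and $e_j$, and let the other columns be zero. Then $T^\star_{i1}\ge1/3$ and $T^\star_{i2}=L^\star_{ij}T^\star_{i1}$. The hypothesis gives $\widetilde T^\star_{i1}\ge1/6$. Hence $\kappa\neq0$, and
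$$\left|\frac{\widetilde M_{ij}}\kappa-L^\star_{ij}\right|=\frac{|\widetilde T^\star_{i2}-L^\star_{ij}\widetilde T^\star_{i1}|}{\widetilde T^\star_{i1}}\le12\cdot2^{-k}.$$
Both $\widetilde M/\kappa$ and $L^\star$ are symmetric with unit diagonal, so this bound holds for every entry. Item 2 follows from Theorem 2.2 with $k-4$ in place of $k$. ∎

## 6 Generality: Signed Masks beyond ALiBi

*The lower bound.* Lemma 4.2 does not use the exponential form of ALiBi. At large bandwidths, a corner at distance zero is enough for a nearly quadratic lower bound.

**Proposition 6.1.**

1. *Approximating the $N\times N$ matrix $(|i-j|)$ within $N^{-2}$ in max-norm requires $\Omega((\log N/\log\log N)^2)$ asymmetric masks.*
2. *Fix a function $\varphi$ with $\varphi(u)=1-u+O(u^2)$ on $[0,1]$. Let $k$ be sufficiently large in terms of $\varphi$, and let $n\ge\sigma\ge2^k$. Approximating the $n\times n$ matrix $(\varphi(|i-j|/\sigma))$ within $2^{-k}$ in max-norm requires $\Omega((k/\log k)^2)$ asymmetric masks.*

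*Proof.* (1) Suppose that $s$ masks suffice and that $N$ is large. The matrix $(i-j)$ is a signed combination of $O(\log N)$ asymmetric masks, one for each binary digit of $i$ or $j$. So $s'=s+O(\log N)$ masks approximate $\max\{i-j,0\}=\frac12(|i-j|+i-j)$ within $N^{-2}$.

Put $k=\lfloor2\log N\rfloor$. If $s'>k^2$ we are done. Otherwise apply Lemma 4.2 with $a_x=0$ and $f(t)=\max\{t,0\}$. Since $\eta<1/2$, the set $\mathcal G(R,k^9)$ has at least $\sqrt N/2$ elements. Thus $|R|=\Omega(\log N/\log k)$, and so $s'=\Omega((\log N/\log k)^2)$.

(2) Put $N=\lfloor2^{k/10}\rfloor$, $\rho=\lfloor\sigma2^{-k/2}\rfloor$ and $\theta=\rho/\sigma$. Restrict $\widetilde M$ to the positions $\rho,\dots,N\rho$, subtract it from the all-ones mask, and divide by $\theta$. The result approximates $(|i-j|)$ within $O(\theta N^2)+2^{-k}/\theta=O(2^{-0.3k})$. This is at most $N^{-2}$ for large $k$, so part 1 applies. ∎

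Part 2 covers the logarithmic KERPLE bias $(1+r_2|i-j|)^{-r_1}$ [CFRR22], with $r_1$ fixed and $\sigma=1/(r_1r_2)$. It also covers ALiBi. Together with Theorem 2.1, it places the best max-norm error that $s$ masks can guarantee for all $n$ and $\sigma$ between
$$2^{-O(\sqrt s\,\log s)}\qquad\text{and}\qquad2^{-\Omega(\sqrt{s/\log s})}.$$

*The construction.* Signed combinations can also approximate biases that have no LSH scheme. The negative example in [WW26, Section 6] is the Gaussian bias $e^{-(i-j)^2/\sigma^2}$. On a pair of cells that meet at $z$, put $u=|i-z|/\sigma$ and $v=|j-z|/\sigma$. The bias then equals
$$\sum_{m\ge0}(-1)^m\phi_m(u)\phi_m(v),\qquad\phi_m(u)=\Big(e^{-2u^2}\frac{(2u^2)^m}{m!}\Big)^{1/2}\in[0,1].$$
In Section 3.2, take $W$ to be the smallest power of two that is at least $\sigma\sqrt k$. Then $uv\le4k$, so the $m$th term has absolute value at most $(8k)^m/m!$. This is below $2^{-m}$ for $m\ge44k$. Applying Lemma 3.2 to each of the earlier terms gives max-norm error $2^{-k}$ with $O(k^3\log k)$ masks, for all $n$ and all $\sigma\ge1$.

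## 7 Related Work

The closest work is [WW26], which introduced positional LSH and the reduction studied here. Its masks come from the random binning features of Rahimi and Recht [RR07]. Kapralov et al. [KNR+20] extend random binning to smooth kernels by giving each point its own weight. In our setting the masks stay binary, and each has a single coefficient. Our construction combines two classical tools: Toom–Cook multiplication [Too63, Coo66], and the dyadic decomposition into low-rank off-diagonal blocks used for hierarchical matrices [Hac99].

In communication complexity, asymmetric masks are called blocky matrices. The least number of them whose span contains a given matrix is its blocky rank [HHH23]. Avraham and Yehudayoff [AY24] proved a lower bound of $\Omega(\log N)$ for the Greater-Than matrix, and the best bounds for explicit matrices surveyed in [HMR+26] have that order. Proposition 6.1 is nearly quadratic in $\log N$ for a matrix with entries below $N$. It uses the precision of the entries, and gives no new bound for Boolean matrices. Sorting blocks by size and averaging over the threshold is a known device, used for example in lower bounds for depth-two superconcentrators [RT00]. The cancellation of heavy bins uses the pigeonhole argument behind Siegel's lemma.

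## 8 Conclusions and Limitations

We determined the number of binary masks needed to approximate ALiBi on long contexts, for every bandwidth, up to a factor $O((\log\log(1/\varepsilon))^{7/2})$. Negative coefficients and non-contiguous blocks together give an exponential improvement over sampling, and Theorem 2.2 shows that little further improvement is possible. We have not closed the remaining gap.

The lower bounds concern linear combinations of masks that do not depend on the input. They do not apply to algorithms that modify the keys or evaluate the bias directly. For instance, a kernel that applies ALiBi inside a window of width $O(\sigma k)$ needs only $O(nd\sigma k)$ operations. Our construction is asymptotic and has not been implemented. Its constants are large and its blocks require gathering tokens, so we make no claim about wall-clock time.
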